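# On the Structure of Weakly Relaxed α-Monotone Mappings in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The definition of a weakly relaxed η-α monotone mapping restricts the function α only along each ray. We determine what this implies when η(x, y) = x − y and the domain is an open convex subset of ℝⁿ. With no measurability assumption, every such mapping is uniquely the sum of a locally bounded, strictly submonotone mapping and an explicit field built from $\binom{n+1}{3}$ derivations of ℝ. Locally, every such sum occurs. If the mapping or α is measurable, the derivations vanish. As an application, for variational-like inequalities on compact convex subsets of ℝⁿ, the lower semicontinuity of α can be removed from the existence theorem of Kutbi and Sintunavarat when the mapping is bounded, or when η(x, y) = x − y and the mapping or α is Borel. A nonmeasurable example on a square shows that it cannot be removed altogether.

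## 1. Introduction

Many existence theorems for variational inequalities replace monotonicity by an inequality
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),$$
in which α may be negative. Fang and Huang [1] took α positively homogeneous of degree $p>1$. Kutbi and Sintunavarat [2] asked only that $\alpha(tz)$ and its derivative in $t$ tend to zero as $t\to0^+$, and called the resulting mappings weakly relaxed η-α monotone. Neither definition relates the values of α on different rays. The existence theorems of both papers supply such a relation separately, by assuming that α is weakly lower semicontinuous. This suggests a question: which mappings does the definition itself describe?

Monotone mappings have much automatic regularity. They are locally bounded in the interior of their domain [3]. On open subsets of ℝⁿ they are continuous if they are hemicontinuous [4], and they are always continuous outside countably many Lipschitz hypersurfaces [5]. Local boundedness has been extended to premonotone mappings [6, 7], and Spingarn [8] studied mappings that are monotone up to an error $o(\|x-y\|)$. In these extensions the error is controlled uniformly over directions, which is what the definitions in [1, 2] do not require.

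The answer comes from the theory of functional equations. Kurepa [9] and Gleason [10] used the expression $z_1D(z_2)-z_2D(z_1)$, with $D$ a derivation of ℝ, to construct 2-homogeneous solutions of the parallelogram law that are not quadratic forms. This expression also gives relaxed monotone mappings that are unbounded on every open set. Our main result (Theorem 14) says that, for η(x, y) = x − y on open convex subsets of ℝⁿ, derivations are the only obstruction to regularity. After an explicit derivation field is subtracted, the mapping is locally bounded and the condition along rays becomes locally uniform. The statement resembles de Bruijn's theorem [11] that a function with continuous differences is continuous plus additive. Here, however, only one component of each difference is controlled, and only from one side.

Section 3 proves this result and shows that the uniform error can tend to zero arbitrarily slowly. Section 4 applies it to variational-like inequalities in ℝⁿ.

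## 2. Preliminaries

Unless otherwise stated, Ω is a nonempty open convex subset of the Euclidean space ℝⁿ. In the first two definitions, $K$ is a convex subset of a real Banach space $E$, and $T:K\to E^*$ and $\eta:K\times K\to E$ are mappings.

**Definition 1** (see [2]). $T$ is *η-hemicontinuous* if $t\mapsto\langle T(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0^+$ for all $x,y\in K$.

**Definition 2** (see [1, 2]). Suppose that $\alpha:E\to\mathbb R$ satisfies
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\qquad x,y\in K.\tag{1}$$
Then $T$ is *relaxed η-α monotone* if, for some $p>1$, $\alpha(tz)=t^p\alpha(z)$ for all $t>0$ and $z\in E$. It is *weakly relaxed η-α monotone* if
$$\lim_{t\to0^+}\alpha(tz)=0,\qquad\lim_{t\to0^+}\frac d{dt}\alpha(tz)=0,\qquad z\in E.\tag{2}$$

When $\eta(x,y)=x-y$, we omit η from these names.

*Remark 3.* By the mean value theorem, (2) gives $\alpha(tz)=o(t)$. Hence a weakly relaxed α-monotone mapping on Ω satisfies, for every $z$,
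$$\sup\{\langle Tx-T(x+tz),z\rangle:\ 0\le t\le r,\ x,x+tz\in\Omega\}\to0\quad\text{as }r\to0^+.\tag{3}$$
If Ω is bounded, subdividing segments in (3) gives finite constants $c(z)\ge 0$ such that
$$\langle T(x+tz)-Tx,z\rangle\ge-c(z)\qquad(t\ge0,\ x,x+tz\in\Omega).\tag{4}$$

**Definition 4** (see [8]). A locally bounded mapping $S:\Omega\to\mathbb R^n$ is *strictly submonotone* if
$$\liminf_{k\to\infty}\frac{\langle Sy_k-Sx_k,y_k-x_k\rangle}{\|y_k-x_k\|}\ge0$$
whenever $x_k\ne y_k$ tend to a common point of Ω. Equivalently, for each compact $Q\subset\Omega$ there is a continuous nondecreasing function ω on $[0,\infty)$, with $\omega(0)=0$, such that
$$\langle Sx-Sy,x-y\rangle\ge-\|x-y\|\,\omega(\|x-y\|),\qquad x,y\in Q.\tag{5}$$

**Definition 5.** A *derivation* is an additive function $D:\mathbb R\to\mathbb R$ with $D(st)=sD(t)+tD(s)$.

Derivations are ℚ-linear, vanish on ℚ, and form a real vector space. Below, sets of positive measure are understood to be Lebesgue measurable.

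**Lemma 6** (see [12]; part (ii) is due to Hyers [13]).

1. *An additive function on ℝ that is bounded below on a set of positive measure is linear. In particular, a derivation with this property is zero.*
2. *If $H(s+t)-H(s)-H(t)$ is bounded on $\mathbb R^2$, then $H$ is the sum of an additive and a bounded function.*
3. *Every real function on a transcendence basis of ℝ over ℚ extends to a derivation.*

We refer to these parts as (i)–(iii). The next lemma is a known local form of (ii) (compare Skof [14]), and we include its proof.

**Lemma 7.** *Let $g$ be a real function on a compact interval $I$ with*
$$|g(s)+g(t)-2g((s+t)/2)|\le C,\qquad s,t\in I.$$
*Then $g$ differs on $I$ from an additive function by a bounded function. If $g$ is bounded, then $|g|$ exceeds its larger endpoint value by at most $C$.*

*Proof.* After a change of variable and subtraction of an affine function, we have $I=[0,1]$ and $g(0)=g(1)=0$. Let $H$ be the 1-periodic extension of $g$. For $s,t\in I$, the pair $(s,t)$ has the same midpoint as $(0,s+t)$ and $(1,s+t-1)$, and one of these pairs lies in $I^2$. Hence $|H(s+t)-H(s)-H(t)|\le2C$, and Lemma 6(ii) applies.

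Suppose that $M=\sup|g|<\infty$. Every point of $I$ is the midpoint of an endpoint and a point of $I$. So $2M\le M+C$, that is, $M\le C$. □

## 3. Structure of Weakly Relaxed α-Monotone Mappings

We first introduce the irregular mappings. For a point $x\in\mathbb R^n$ put $x_0=1$, and for a direction $z\in\mathbb R^n$ put $z_0=0$.

**Definition 8.** Let $(D_{abc})_{0\le a,b,c\le n}$ be a family of derivations that is alternating in its indices. The associated *derivation field* $W:\mathbb R^n\to\mathbb R^n$ is defined by
$$\langle Wx,z\rangle=\sum_{a,b,c=0}^n x_a\,D_{abc}(x_b)\,z_c.\tag{6}$$

*Remark 9.* For $n=1$ the only derivation field is zero. For $n=2$ the derivation fields are $(Dx_2,-Dx_1)$. For $n=3$ a new type appears, the cross product $x\times(Dx_1,Dx_2,Dx_3)$.

Put $q(x,z)=\sum x_aD_{abc}(z_b)z_c$. Since $D(x_b+tz_b)=Dx_b+tDz_b+z_bDt$, and the terms containing $z_az_c$ or $z_bz_c$ cancel by alternation,
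$$\langle W(x+tz)-Wx,z\rangle=t\,q(x,z),\qquad q(x,tz)=t^2q(x,z).\tag{7}$$
The function $q$ is affine in $x$. Hence $W$ is hemicontinuous, and on each bounded convex set $K$ it is relaxed α-monotone with $p=2$ and $\alpha(z)=\inf_{x\in K}q(x,z)$. The same holds for $-W$, with $-q$ in place of $q$.

**Lemma 10.** *All $D_{abc}$ vanish if either of the following conditions holds:*

(a) *$W$ is bounded on a set of positive measure;*

(b) *for each $x$ in a nonempty open set, $q(x,\cdot)$ is bounded below on a set of positive measure.*

*Proof.* We may assume $n\ge2$. By alternation it suffices to prove that $D_{aji}=0$ for $i,j\ge1$.

In case (a), fix all coordinates of $x$ except $x_j$. As a function of $x_j$, the $i$th component of $Wx$ is the derivation $\sum_{a\ne j}x_aD_{aji}$ plus an affine function. By Fubini's theorem and Lemma 6(i), this derivation vanishes when the remaining coordinates lie in some set of positive measure. It depends affinely on those coordinates, so every $D_{aji}$ is zero.

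In case (b), fix $x$ and put $B_{ji}=\sum_ax_aD_{aji}$. As a function of $z_j$, $q(x,z)$ is the derivation $\sum_{i\ne j}z_iB_{ji}$ plus an affine function. The same argument gives $B_{ji}=0$. This holds for an open set of $x$, so $D_{aji}=0$. □

In the next three lemmas, **Ω is bounded and $T:\Omega\to\mathbb R^n$ is any mapping satisfying (4)**.

Call an affine subspace $P$ *tame* if $\langle T\cdot,v\rangle$ is locally bounded on $P\cap\Omega$ for every $v$ parallel to $P$. Every line is tame: by (4), the values on a compact segment are bounded in terms of the values at its endpoints.

If $y\mapsto p+Ly$ parametrizes $P$, we call $y\mapsto L^{\mathsf T}T(p+Ly)$ the *restriction* of $T$ to $P$. It again satisfies (4).

The main tool is the following identity. If $v_1+v_2+v_3=0$, $s\ge0$ and $y_i=p+sv_i\in\Omega$, then
$$\sum_{i<j}\langle Ty_i-Ty_j,v_i-v_j\rangle=3\sum_{i=1}^3\langle Ty_i,v_i\rangle.\tag{8}$$
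Each term on the left is at least $-c(v_i-v_j)$, whatever $p$ and $s$ are. This turns one-sided bounds into two-sided ones.

**Lemma 11.** *Let $n\ge2$ and suppose that all hyperplanes are tame. Fix $\bar x\in\Omega$ and vectors $z,u,v$. Then*
$$\langle T(x+tz)-Tx,z\rangle\qquad\text{and}\qquad\langle T(x+tu)+T(x-tu)-2Tx,v\rangle\tag{9}$$
*are bounded for $(x,t)$ in a neighborhood of $(\bar x,0)$.*

*Proof.* Assume $z\ne0$. Choose $w$ independent of $z$ and a linear complement $N$ of $\operatorname{span}\{z,w\}$. Put
$$v_1=w+z,\qquad v_2=w-z,\qquad v_3=-2w.$$
For small $\varepsilon>0$, apply (8) with $p=\bar x-2\varepsilon w+m$, where $m\in N$, $\|m\|\le\varepsilon$ and $\varepsilon\le s\le3\varepsilon$.

The point $y_i$ stays in a compact subset of Ω contained in the fixed hyperplane $\bar x-2\varepsilon w+N+\mathbb Rv_i$. So the right side of (8) is bounded. Consequently $\langle Ty_1-Ty_2,z\rangle\le C$, with $C$ independent of $m$ and $s$.

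If $t\ge0$ and $x,x+tz\in[y_2,y_1]$, then (4) gives
$$-c(z)\le\langle T(x+tz)-Tx,z\rangle\le C+2c(z).$$
Any two points close to $\bar x$ whose difference is parallel to $z$ lie on one such segment. This bounds the first expression in (9).

For the second, put $T_\pm=T(x\pm tu)$ and $T_*=T(x+tv)$. Then
$$\begin{aligned}\langle T_++T_--2Tx,v\rangle={}&\langle T_--T_*,u+v\rangle-\langle T_+-T_*,u-v\rangle\\&+\langle T_+-T_-,u\rangle+2\langle T_*-Tx,v\rangle.\end{aligned}$$
The four terms are bounded by the first part, applied to $u+v$, $u-v$, $u$ and $v$. □

**Lemma 12.** *If $n=2$, there is a derivation $D$ such that $T(s,t)-(Dt,-Ds)$ is locally bounded on Ω.*

*Proof.* Lines are tame, so Lemma 11 applies. Fix $\bar x=(\bar s,\bar t)\in\Omega$, and write $T=(T_1,T_2)$. The first bound in (9) shows that
$$T_1(s,t)-T_1(\bar s,t)\qquad\text{and}\qquad T_2(s,t)-T_2(s,\bar t)$$
are bounded near $\bar x$. The second bound allows us to apply Lemma 7 to $T_1(\bar s,\cdot)$ and $T_2(\cdot,\bar t)$. Thus there are additive functions $A,B$ such that $T(s,t)-(A(t),B(s))$ is bounded near $\bar x$. Subtracting linear functions, we arrange that $A(1)=B(1)=0$.

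Fix $\lambda\in\mathbb R$ and apply (4) at $\bar x$ with $z=(1,\lambda)$. It shows that the additive function $r\mapsto A(\lambda r)+\lambda B(r)$ is bounded below for small $r>0$. By Lemma 6(i) this function is linear, so
$$A(\lambda r)+\lambda B(r)=rA(\lambda),\qquad r,\lambda\in\mathbb R.$$
Taking $\lambda=1$ gives $B=-A$. The identity then says that $A$ is a derivation.

By Lemma 6(i), the derivations obtained on overlapping neighborhoods agree. Since Ω is connected, one derivation serves everywhere. □

**Lemma 13.** *Let $p_0,\dots,p_n\in\Omega$ be affinely independent. If every plane through three of these points is tame, then $T$ is locally bounded on Ω.*

*Proof. Step 1: all planes are tame.* For $p\in\Omega$, write $u\sim_pv$ if $p+\operatorname{span}\{u,v\}$ is tame. This relation is symmetric, and it holds when $u,v$ are dependent.

We claim that $\{v:u\sim_pv\}$ is a linear subspace. It is clearly closed under scalar multiplication. Let $v_1,v_2$ belong to it, and put $v_3=-v_1-v_2$. We may assume that $u,v_3$ are independent. Apply (8) to $y_i=p+ru+sv_i$, with $|r|$ and $s\ge0$ small. The left side is bounded below and the first two terms on the right are bounded. Hence
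$$\langle T(p+ru+sv_3),v_3\rangle$$
is bounded below. By Lemma 12, applied to the restriction of $T$ to this plane, it equals $-Dr$ up to a locally bounded term. So $D=0$, the plane is tame, and the claim follows.

At the point $p_i$, the relation holds for every pair from the basis $\{p_j-p_i:j\ne i\}$. By the claim and symmetry, it holds for all pairs. Thus every plane through $p_i$ is tame. For arbitrary $p\in\Omega$ and $u$, this gives $u\sim_p(p_i-p)$ for all $i$. The vectors $p_i-p$ span ℝⁿ, so every plane through $p$ is tame.

*Step 2: if all planes are tame, then $T$ is locally bounded.* This is immediate for $n\le2$. Let $n\ge3$ and argue by induction. Applied to the restrictions of $T$, the induction hypothesis shows that all hyperplanes are tame.

Fix $\bar x\in\Omega$ and a vector $v$, and put $g=\langle T\cdot,v\rangle$. By Lemma 11, on a small closed cube $Q$ centered at $\bar x$, the second differences of $g$ in the coordinate directions are bounded by one constant $C$.

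Each segment in $Q$ lies in a plane to which $v$ is parallel, so $g$ is bounded on that segment. We may therefore apply the last assertion of Lemma 7 in each coordinate in turn. It gives
$$\sup_Q|g|\le\max\{|g(y)|:y\text{ is a vertex of }Q\}+nC.\qquad\square$$

We now state the main result. No measurability is assumed, and Ω may be unbounded.

**Theorem 14.** *Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex, and let $T:\Omega\to\mathbb R^n$ be weakly relaxed α-monotone. Then*
$$T=W+S,\tag{10}$$
*where $W$ is a derivation field and $S$ is locally bounded and strictly submonotone. The derivations $D_{abc}$ are uniquely determined by the requirement that $T-W$ be locally bounded.*

*Conversely, on each compact convex subset of Ω, every such sum is weakly relaxed α-monotone for some α.*

*Proof.* Uniqueness follows from Lemma 10(a). It also allows us to assume that Ω is bounded, by exhausting Ω with an increasing sequence of bounded open convex sets. Then (3) and (4) hold.

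*Construction of $W$.* Choose affinely independent points $p_0,\dots,p_n\in\Omega\cap\mathbb Q^n$. For $i<j<k$, apply Lemma 12 to the restriction of $T$ given by
$$x=p_i+s(p_j-p_i)+t(p_k-p_i).\tag{11}$$
It yields a derivation $\Delta_{ijk}$ such that this restriction is $(-\Delta_{ijk}t,\Delta_{ijk}s)$ up to a locally bounded term. Extend $(\Delta_{ijk})$ to an alternating family.

Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates relative to $p_0,\dots,p_n$, and let $\lambda'_c$ be the linear part of $\lambda_c$. Define
$$\langle Wx,z\rangle=\sum_{a,b,c}\lambda_a(x)\,\Delta_{abc}(\lambda_b(x))\,\lambda'_c(z).$$
We have $\lambda_a(x)=\sum_{i=0}^nM_{ai}x_i$ with rational $M_{ai}$. Since derivations are ℚ-linear, $W$ has the form (6) with $D_{ijk}=\sum M_{ai}M_{bj}M_{ck}\Delta_{abc}$.

Let $x$ be as in (11), and let $z=s'(p_j-p_i)+t'(p_k-p_i)$. Only the indices $i,j,k$ contribute to the sum, and with $\Delta=\Delta_{ijk}$ we obtain
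$$\langle Wx,z\rangle=\det\begin{pmatrix}1-s-t&s&t\\-\Delta s-\Delta t&\Delta s&\Delta t\\-s'-t'&s'&t'\end{pmatrix}=t'\Delta s-s'\Delta t.$$
Thus all the planes (11) are tame for $S=T-W$. By (7), $S$ satisfies (3) and (4). Lemma 13 shows that $S$ is locally bounded.

*Strict submonotonicity.* Let $x_k\ne y_k$ tend to $\bar x\in\Omega$. Write $y_k-x_k=r_kz_k$ with $r_k>0$ and $\|z_k\|=1$. Passing to subsequences, it suffices to treat the case $z_k\to z$. Let $L$ bound $\|S\|$ near $\bar x$.

Given $\delta>0$, choose a basis $w_1,\dots,w_n$ with mean $z$ and $\|w_i-z\|\le\delta$. The vertices of a small simplex centered at $z$ in $z+z^\perp$ will do. Then $z_k=\sum_it_{ki}w_i$ with $t_{ki}\to1/n$.

For large $k$, pass from $x_k$ to $y_k$ by the $n$ steps $r_kt_{ki}w_i$. By (3) for the fixed vector $w_i$, the $i$th step decreases $\langle S\cdot,z\rangle$ by at most $2L\delta+o(1)$. Hence
$$\liminf_k\langle Sy_k-Sx_k,z_k\rangle\ge-2nL\delta,$$
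and δ is arbitrary.

*Converse.* Let $Q\subset\Omega$ be nonempty, compact and convex, and take ω from (5). By (7), the function
$$\alpha(z)=\inf_{x\in Q}q(x,z)-\int_0^{2\|z\|}\omega(r)\,dr$$
satisfies (1) on $Q$. It also satisfies (2). □

**Corollary 15.** *In Theorem 14, $W=0$ if $T$ is bounded on some set of positive measure, if $T$ is Lebesgue measurable, or if α is Lebesgue measurable. In each of these cases, $T$ is locally bounded and strictly submonotone on all of Ω.*

*Proof.* In the first two cases, $T$ is bounded on a compact set of positive measure. So is $W$, and Lemma 10(a) applies.

In the third case, every ball about the origin contains a set of positive measure on which α is bounded below. Moreover,
$$q(x,z)\ge\alpha(z)-\langle S(x+z)-Sx,z\rangle,$$
so Lemma 10(b) applies. □

Once (10) is known, the classical arguments for monotone mappings [4, 5] apply to $S$.

**Corollary 16.** *In Theorem 14, $S$ is continuous outside a countable union of Lipschitz hypersurfaces (a countable set if $n=1$). Moreover, $T$ is hemicontinuous if and only if $S$ is continuous.*

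*Proof.* Call ξ a *cluster value* of $S$ at $x$ if $Sx_k\to\xi$ for some sequence $x_k\to x$, constant sequences being allowed. Inequality (5), taken on a compact neighborhood, passes to cluster values. In particular,
$$\langle\xi,z\rangle\le\liminf_{t\to0^+}\langle S(x+tz),z\rangle,\qquad z\in\mathbb R^n.\tag{12}$$
If $T$ is hemicontinuous, so is $S$, by (7). Then (12) forces $\xi=Sx$, so $S$ is continuous. The reverse implication follows from (7).

For the first assertion, fix a closed ball $Q\subset\Omega$, an index $i$, and rationals $a<b$. Let $N$ be the set of points of $Q$ having one cluster value with $i$th coordinate below $a$ and another with $i$th coordinate above $b$. Countably many such sets cover the discontinuities.

Let $L>0$ bound the cluster values on $Q$, and let $x\ne y$ belong to $N$. If $(y-x)/\|y-x\|$ is within $(b-a)/(4L)$ of $e_i$, then (5) gives $\omega(\|y-x\|)\ge(b-a)/2$. Hence the chords of each sufficiently small piece of $N$ avoid a fixed double cone about $e_i$. That piece therefore lies in a Lipschitz graph over $e_i^\perp$. □

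No rate for ω follows from the behavior of α along rays, even in the class of Fang and Huang.

**Example 17.** *Let $\omega(r)>0$ tend to zero as $r\to0^+$. There are a bounded continuous mapping $T:\mathbb R^2\to\mathbb R^2$, relaxed α-monotone with $p=2$, and points $x_k\to0$ such that*
$$\langle Tx_k-T0,x_k\rangle<-\|x_k\|\,\omega(\|x_k\|).$$

*Proof.* Choose orthonormal pairs $(u_k,v_k)$ and numbers $0<\delta_k<1$ so that the cones $\Gamma_k=\{z:|\langle z,v_k\rangle|<\delta_k\|z\|\}$ are disjoint. Take a smooth function φ supported in the unit disk, with $\varphi(x)=-\|x\|^2$ for $\|x\|\le1/2$. Let $M$ bound the norms of its gradient and Hessian. Let χ be smooth and nondecreasing, with $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$. Put
$$T_kx=\varepsilon_k\left[\nabla\varphi(x/r_k)+M\delta_k^{-2}\chi(\langle x,v_k\rangle/r_k)\,v_k\right].$$
Then $\|T_kx\|\le3M\varepsilon_k\delta_k^{-2}$. Also, $\langle T_k'(x)z,z\rangle$ is nonnegative for $z\notin\Gamma_k$, and it is always at least $-M\varepsilon_kr_k^{-1}\|z\|^2$.

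Choose $\varepsilon_k>0$ with $\sum_{j>k}3M\varepsilon_j\delta_j^{-2}\le\varepsilon_k/8$. Then choose $r_k\downarrow0$ inductively so that $x_k=r_ku_k/2$ satisfies
$$\omega(\|x_k\|)<\varepsilon_k/2,\qquad\sum_{j<k}\|T_jx_k-T_j0\|\le\varepsilon_k/4.$$
The uniformly convergent sum $T=\sum T_k$ satisfies (1), with $\alpha(z)=-M\varepsilon_kr_k^{-1}\|z\|^2$ on $\Gamma_k$ and $\alpha=0$ outside these cones. Since $\langle T_kx_k-T_k0,u_k\rangle=-\varepsilon_k$, we get $\langle Tx_k-T0,u_k\rangle\le-\varepsilon_k/2$. □

*Remark 18.* In an infinite-dimensional Banach space, Theorem 14 describes the restriction of $T$ to each finite-dimensional section of an open convex domain. Regularity of these restrictions does not imply local boundedness in norm. Indeed, let ℓ be a discontinuous linear functional and let $0\ne\phi\in E^*$. Then $Tx=|\ell(x)|\phi$ is relaxed α-monotone with $\alpha(z)=-|\ell(z)\phi(z)|$. It is continuous on every finite-dimensional subspace and unbounded on every ball.

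## 4. Variational-Like Inequalities without Semicontinuity of α

We consider the problem
$$\text{find }x\in K\text{ such that }\langle Tx,\eta(y,x)\rangle+f(y)-f(x)\ge0,\qquad\forall y\in K.\tag{13}$$
Theorem 12 of [2] solves (13) on bounded closed convex subsets of reflexive spaces, assuming that α is weakly lower semicontinuous. In ℝⁿ this assumption can be replaced as follows.

**Theorem 19.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $T:K\to\mathbb R^n$ be η-hemicontinuous and weakly relaxed η-α monotone, and let $f:K\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. Assume that*

(a) *$\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$;*

(b) *$x\mapsto\langle Tz,\eta(x,y)\rangle$ is convex and lower semicontinuous for all $y,z\in K$.*

*Then (13) has a solution in each of the following cases:*

(i) *$T$ is bounded;*

(ii) *$\eta(x,y)=x-y$, and $T$ or α is Borel measurable.*

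*Proof.* Put $F(x,y)=\langle Tx,\eta(y,x)\rangle$. Then $F(x,\cdot)$ is convex, $F(x,x)=0$, and
$$F(x,y)+F(y,x)\le-\alpha(y-x).\tag{14}$$
Let Ω be the relative interior of $\operatorname{dom}f$, and let $V$ be the direction space of its affine hull. The case $V=\{0\}$ is trivial.

For $x\in\Omega$, choose a subgradient $\sigma(x)\in V$ with $F(x,y)\ge\langle\sigma(x),y-x\rangle$ for all $y\in\Omega$. By (14), σ is weakly relaxed α-monotone on Ω.

*Step 1.* We show that σ is locally bounded, and that
$$\lim_{t\to0^+}F(y_t,y)=F(x,y),\qquad y_t=x+t(y-x),\quad x,y\in K.\tag{15}$$

In case (ii), σ is the orthogonal projection of $T$ onto $V$. Either σ or $\alpha|_V$ is Borel, so Corollary 15 applies. Formula (15) follows directly from hemicontinuity.

In case (i), choose a basis $Tz_1,\dots,Tz_m$ of $\operatorname{span}T(K)$. Then $Tx=\sum c_i(x)Tz_i$ with bounded coefficients $c_i$. The finite functions $L_i(y,x)=\langle Tz_i,\eta(y,x)\rangle$ are convex in $y$ and concave in $x$, hence continuous on $\Omega\times\Omega$ [15, Theorem 35.1]. So $F$ is locally bounded on $\Omega\times\Omega$, and σ is locally bounded.

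The function $t\mapsto L_i(y,y_t)$ is concave and upper semicontinuous on $[0,1]$, hence continuous. Therefore
$$F(y_t,y)-\langle Ty_t,\eta(y,x)\rangle=\sum_ic_i(y_t)\,[L_i(y,y_t)-L_i(y,x)]\to0,$$
and η-hemicontinuity gives (15).

*Step 2.* By Corollary 15, σ is strictly submonotone. Let $\Sigma(x)$ be the convex hull of its cluster values at $x$. Then Σ is locally bounded and upper semicontinuous, with nonempty compact convex values. For $x,y\in\Omega$ we have $(1-t)\langle\sigma(y_t),y-x\rangle\le F(y_t,y)$. Together with (12) and (15), this gives
$$\langle\xi,y-x\rangle\le F(x,y),\qquad x,y\in\Omega,\ \xi\in\Sigma(x).\tag{16}$$

Choose nonempty compact convex sets $C_k\subset\Omega$ that eventually contain each compact subset of Ω. The function $f$ is continuous on Ω. Apply Kakutani's fixed-point theorem to
$$(x,\xi)\mapsto\operatorname*{argmin}_{y\in C_k}\,[\langle\xi,y\rangle+f(y)]\times\Sigma(x)$$
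on the product of $C_k$ with a closed ball containing $\Sigma(C_k)$. By (16), we obtain $x_k\in C_k$ with
$$F(x_k,y)+f(y)-f(x_k)\ge0,\qquad y\in C_k.\tag{17}$$
Passing to a subsequence, let $x_k\to x\in K$.

*Step 3.* Fix $y\in\Omega$ and $0<t<1$. Put $z=y-x$ and $y_t=x+tz\in\Omega$. We test (17) at the moving points $w_k=x_k+tz$, so that α is evaluated at a single vector. These points tend to $y_t$, and they lie in $C_k$ for large $k$. By (14),
$$F(x_k,w_k)\le-F(w_k,x_k)-\alpha(tz)\le t\langle\sigma(w_k),z\rangle-\alpha(tz).$$
Along a subsequence, $\sigma(w_k)\to\xi\in\Sigma(y_t)$, and (16) gives $(1-t)\langle\xi,z\rangle\le F(y_t,y)$. Hence (17) and the lower semicontinuity of $f$ yield
$$f(x)\le f(y_t)+\frac t{1-t}F(y_t,y)-\alpha(tz).$$
In particular, $f(x)<\infty$. By convexity of $f$,
$$\frac{F(y_t,y)}{1-t}+f(y)-f(x)\ge\frac{\alpha(tz)}t.$$
Letting $t\to0^+$, we obtain $F(x,y)+f(y)-f(x)\ge0$ for all $y\in\Omega$. A convex function that is nonnegative on the relative interior of its domain is nonnegative everywhere. Thus $x$ solves (13). □

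Derivation fields show that the remaining hypotheses do not suffice without (i) or (ii), even in the plane.

**Theorem 20.** *Let $K=[-1,1]^2$, $\eta(x,y)=x-y$ and $f=0$. There is a hemicontinuous mapping $T:K\to\mathbb R^2$, relaxed α-monotone with $p=2$, for which (13) has no solution.*

*Proof.* Extend $\{\pi\}$ to a transcendence basis $\{\pi\}\sqcup B$ of ℝ over ℚ, and put $k=\mathbb Q(B)$. By Lemma 6(iii), there is a derivation $D$ with $D\pi=1$ and $D=0$ on $k$. We claim that
$$Ds-s=1/\pi\tag{18}$$
has no real solution.

A solution would be algebraic over $k(\pi)$. On this field, $D$ is differentiation in the indeterminate π. Its extension to the algebraic closure is unique, and so commutes with all automorphisms over $k(\pi)$. The mean of the conjugates of $s$ would therefore be a solution of (18) in $k(\pi)$. This gives $r\in k(X)$ with $r'-r=1/X$. But at $X=0$ the left side has either no pole or a pole of order at least two. The claim follows.

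Define
$$T(x_1,x_2)=\big(Dx_2-x_2-1/\pi,\ \ x_1-Dx_1\big).$$
This is a derivation field plus a skew linear mapping plus a constant. By Remark 9, it is hemicontinuous and satisfies (1) with equality for the 2-homogeneous function $\alpha(z)=z_1Dz_2-z_2Dz_1$.

Suppose that $x$ solves (13). Then $x_i=-\operatorname{sgn}T_i(x)$ whenever $T_i(x)\ne0$. By the claim, $T_1(x)\ne0$, so $x_1=\pm1$. Hence $T_2(x)=x_1$ and $x_2=-x_1$. Now $T_1(x)=x_1-1/\pi$ has the sign of $x_1$, which gives $x_1=-x_1$. This is a contradiction. □

*Remark 21.* The example satisfies every hypothesis of [2, Theorem 12] except the semicontinuity of α. Its construction uses the axiom of choice. By Theorem 19, in any finite-dimensional example with $\eta(x,y)=x-y$, both $T$ and α must fail to be Borel. Theorem 19 itself is a finite-dimensional statement. If $G$ is a Lipschitz self-mapping of the unit ball of $\ell_2$ without fixed points, then $T=I-G$ is bounded and relaxed α-monotone with $\alpha(z)=-C\|z\|^2$, and its variational inequality has no solution.
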